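# The Locked $\mathcal K_4$ Formation: A Direct Proof of Almost Global Convergence below a Height Threshold, and a Counterexample above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Sun, Trinh, Anderson and Ahn steer four agents in the plane by giving agent 4 a virtual height with target value $\alpha>0$. They state that the desired shape is reached from almost all initial conditions, with $\alpha$ arbitrary. We show that this statement is false, and we give a direct proof of a corrected one. Suppose that agents 1, 2, 3 are not collinear in the target. Then almost global convergence holds for $\alpha\le\alpha_*$, where $\alpha_*$ is an explicit threshold. The threshold is always positive, and it is infinite for almost every target. If the triangle of agents 1, 2, 3 is not equilateral, the condition $\alpha\le\alpha_*$ is also necessary. The proof rests on the rank of a $4\times4$ matrix and uses no stability result for formations in three dimensions.

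## I. Introduction

In distance-based formation control, agents must reach a shape specified by inter-agent distances without sharing a coordinate frame. The usual gradient law stabilizes infinitesimally rigid shapes locally [2]. Global results are harder to obtain, because the law also has equilibria with incorrect distances. For four agents on the complete graph $\mathcal K_4$, these are known to be unstable for rectangular targets in the plane [3], [4] and for tetrahedral targets in space [5], [6].

Park et al. [1] proposed to exploit the spatial result in the plane. Agent 4 carries a virtual height, so that the formation becomes a tetrahedron whose base is locked on the plane. Their Theorem 1 asserts that all incorrect equilibria are unstable, and their Theorem 2 asserts almost global convergence. The argument transfers the result of [5], [6] through a lemma that compares local minima of the locked and unlocked potentials. Virtual coordinates were later used for $\mathcal K_n$ in [7]; we examine only the law of [1].

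In optimization, the unlocked potential is called the squared stress. Its second-order critical points are global minima when the dimension is at least the number of points minus one [8], [9]. After progress in [9], [10], the same was proved whenever the dimension exceeds that of the target [11]. These results let every point move in every direction, so they do not cover a locked base.

The distinction matters: **the two theorems of [1] are false as stated.** Section IV gives a target, with no three agents collinear, for which an incorrect equilibrium is stable. We therefore prove the theorems under a hypothesis, and we determine how far it is needed.

- Let agents 1, 2, 3 form a proper triangle in the target, called the *base*. Then both theorems hold for $\alpha\le\alpha_*$, with $\alpha_*$ defined in Section III-A.
- The condition holds for every $\alpha$ unless the target position of agent 4 lies on one particular line, or on one particular curve if the base is equilateral. It holds for every position of agent 4 if $\alpha$ is at most $4/5$ of the shortest altitude of the base.
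- Both theorems fail if the base is not equilateral and $\alpha>\alpha_*$. Almost global convergence also fails, for every $\alpha$, if agents 1, 2, 3 are collinear in the target.

We leave undecided only the case of an equilateral base with $\alpha>\alpha_*$, which requires agent 4 to lie on the curve just mentioned.

The proof works with the locked system itself, and its core is the short Lemma 2. That lemma uses the stress matrix of Connelly [12]. It also uses the known device of pushing a degenerate configuration into an unused dimension [5], [6], [9, Sec. 3.6]. What we add is the observation that locking lets exactly one kind of equilibrium escape this device, together with the analysis of that kind.

Section II fixes notation and recalls standard facts. Section III contains the control law and the proofs, Section IV gives examples, and Section V concludes.

## II. Background knowledge

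We use the following notation:

- $\|\cdot\|$: the Euclidean norm;
- $\mathbf 1$: the vector whose entries all equal one;
- $\mathsf e_4$: the fourth coordinate vector of $\mathbb R^4$.

### A. $\mathcal K_4$ formation in $\mathbb R^2$

Agent $i\in\{1,2,3,4\}$ is a single integrator with position $p_i=(x_i,y_i)$. The target consists of four distinct points $\bar p_i=(\bar x_i,\bar y_i)$, and $d_{ij}=\|\bar p_i-\bar p_j\|$. We collect the coordinates in vectors $x,y,\bar x,\bar y\in\mathbb R^4$. The agents *achieve the formation* if their positions converge and $\|p_i-p_j\|\to d_{ij}$ for all $i<j$.

### B. Gradient systems

A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue. We quote three general facts and nothing else.

**Lemma 1.** *Let $F$ be a polynomial on $\mathbb R^n$ such that every solution of $\dot q=-\nabla F(q)$ is bounded in forward time.*

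*(a) Every solution has finite length and converges to an equilibrium [13].*

*(b) The initial points of solutions that converge to strict saddles form a set of measure zero [14, Theorem 2].*

*(c) An equilibrium is Lyapunov stable if and only if it is a local minimum of $F$ [15].*

For (b), the cited theorem is applied to the time-one map. This map is a local diffeomorphism, and its differential at an equilibrium is $\exp(-\nabla^2F)$.

## III. $\mathcal K_4$ formation locked on the $x$-$y$ plane

### A. Equations of motion and height threshold

Let $z$ be the virtual height of agent 4, let $q=(x,y,z)\in\mathbb R^9$, and fix $\alpha>0$. Define
$$
e_{ij}=\|p_i-p_j\|^2-d_{ij}^2\quad(i<j\le3),\qquad
e_{i4}=\|p_i-p_4\|^2+z^2-d_{i4}^2-\alpha^2 ,
$$
and $V=\frac14\sum_{i<j}e_{ij}^2$. The law of [1] is $\dot q=-\nabla V$, where $z(0)$ may be any nonzero number. It is unaffected by isometries of the plane. An equilibrium is *incorrect* if $V>0$ there.

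Let $L=L(q)$ be the symmetric $4\times4$ matrix with
$$
f^\top Lf=\sum_{i<j}e_{ij}(f_i-f_j)^2\qquad(f\in\mathbb R^4).
$$
Thus $L\mathbf 1=0$, $L_{ij}=-e_{ij}$ for $i<j$, and $L_{44}=e_{14}+e_{24}+e_{34}$. The law reads
$$
\dot x=-Lx,\qquad \dot y=-Ly,\qquad \dot z=-L_{44}z. \tag{1}
$$
The centroid of the agents is constant. Since $V$ does not increase, $z$ and all relative positions stay bounded. Hence Lemma 1 applies.

The second derivative of $V$ in a direction $(\xi,\eta,\zeta)$ is
$$
Q=\xi^\top L\xi+\eta^\top L\eta+L_{44}\zeta^2+2\sum_{i<j}\rho_{ij}^2. \tag{2}
$$
Here $\rho_{ij}=(x_i-x_j)(\xi_i-\xi_j)+(y_i-y_j)(\eta_i-\eta_j)$, with $z\zeta$ added when $j=4$.

From now on, except in Theorem 3(iii), **we assume that $\bar p_1,\bar p_2,\bar p_3$ are not collinear.** Sums over a single index run over $i=1,2,3$.

A *principal frame* is an orthonormal coordinate system for the target in which $\sum\bar x_i=\sum\bar y_i=\sum\bar x_i\bar y_i=0$. In such a frame, put
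$$
a=\sum\bar x_i^2,\qquad b=\sum\bar y_i^2,\qquad x_*=-\frac2a\sum\bar x_i^3,\qquad y_*=\frac2{3b}\sum\bar y_i^3 .
$$
If $a>b$ and $\bar y_4=y_*$, set
$$
\beta=\frac{4b}3+6y_*^2+\frac{b(\bar x_4-x_*)^2}{a-b}. \tag{3}
$$
If $a=b$ and $\bar p_4=(x_*,y_*)$, use (3) without its last term. In all other cases set $\beta=\infty$. The threshold is defined by
$$
\alpha_*^2=\inf\{\beta:\ \text{principal frames}\}.
$$

**Remark 1.** If the base is not equilateral, there is only one principal frame with $a\ge b$, up to reversing the axes. So $\alpha_*=\infty$ unless $\bar p_4$ lies on the line $\bar y_4=y_*$ of that frame. If the base is equilateral, $\alpha_*=\infty$ unless $\bar p_4$ lies on the curve traced by $(x_*,y_*)$ as the frame turns.

Let $h$ be the shortest altitude of the base. The projection of the base on any line has length at least $h$, so $b\ge h^2/2$. Thus every target satisfies $\alpha_*^2\ge2h^2/3>(4h/5)^2$.

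### B. Stability analysis

Call an equilibrium a *hinge* if the four agents are not collinear and $L=-ww^\top$ with $w\neq0$ and $w_4=0$.

At a hinge, $w$ is orthogonal to $\mathbf 1,x,y$. So agents 1, 2, 3 span a line, agent 4 is off that line, and
$$
e_{ij}=w_iw_j\quad(i<j\le3),\qquad e_{i4}=0. \tag{4}
$$
Revolving the virtual point $(p_4,z)$ about the line changes no error. It therefore produces a circle of equilibria with the same value of $V$.

**Lemma 2.** *Every incorrect equilibrium is a strict saddle or a hinge.*

*Proof.* Expanding one factor in each $e_{ij}^2$ gives
$$
4V=x^\top Lx+y^\top Ly+L_{44}z^2-\bar x^\top L\bar x-\bar y^\top L\bar y-\alpha^2\,\mathsf e_4^\top L\mathsf e_4 .
$$
At an equilibrium the first three terms vanish. Since $V>0$, some $f$ satisfies $f^\top Lf<0$.

If the four agents are collinear, choose coordinates with $y=0$. In the direction $(0,f,0)$ all $\rho_{ij}$ vanish, so $Q=f^\top Lf<0$.

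Otherwise $\mathbf 1,x,y$ are three independent vectors in $\ker L$, so $L=-ww^\top$ with $w\ne0$. If $w_4=0$, we have a hinge. If $w_4\ne0$, then $L_{44}<0$, and (1) forces $z=0$. The direction $(0,0,1)$ then gives $Q=L_{44}<0$. ∎

The next lemma shows that hinges exist only for special targets. Given a principal frame, define $u,v\in\mathbb R^3$ and $m,\kappa,\mu$ by
$$
\bar p_i=(\sqrt a\,u_i,\sqrt b\,v_i)\ \ (i\le3),\qquad m=\sqrt{a+b/3},\qquad \kappa=\sum u_i^3,\qquad \mu=\sum v_i^3 .
$$
Then $x_*=-2\sqrt a\,\kappa$ and $y_*=\frac23\sqrt b\,\mu$.

**Lemma 3.** *Up to isometries of the plane, the hinges are exactly the following states. Take a principal frame in which $\bar y_4=y_*$, put $p_i=(mu_i,0)$ for $i\le3$, and choose $x_4$, $y_4\neq0$ and $z$ with*
$$
mx_4=\sqrt a\,\bar x_4+\tfrac23b\kappa,\qquad
x_4^2+y_4^2+z^2=\bar x_4^2+\bar y_4^2+\alpha^2+\tfrac29b. \tag{5}
$$
*For these states, $w=2\sqrt b\,(v,0)$.*

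*Proof.* At a hinge, choose coordinates so that $p_i=(mu_i,0)$ for $i\le3$ and $w=2\sqrt b\,(v,0)$. Here $m,b>0$, and $\mathbf 1/\sqrt3,u,v$ is an orthonormal basis of $\mathbb R^3$. We will see that these $m,b,u,v$ come from a principal frame.

For any such basis and $i\neq j$,
$$
u_i^2+v_i^2=\tfrac23,\qquad (u_i-u_j)^2+(v_i-v_j)^2=2,\qquad (v_i-v_j)^2=\tfrac12-3v_iv_j .
$$
The last two identities give $4v_iv_j=\frac13(u_i-u_j)^2-(v_i-v_j)^2$. With $a=m^2-b/3$, the first part of (4) is therefore equivalent to
$$
d_{ij}^2=a(u_i-u_j)^2+b(v_i-v_j)^2\qquad(i<j\le3).
$$
Squared distances determine the centered Gram matrix. So this says that the centered Gram matrix of the base is $a\,uu^\top+b\,vv^\top$. Hence $a>0$, and $\bar p_i=(\sqrt a\,u_i,\sqrt b\,v_i)$ in some principal frame.

In this frame,
$$
e_{i4}=\tfrac b3u_i^2-bv_i^2+2(\sqrt a\,\bar x_4-mx_4)u_i+2\sqrt b\,\bar y_4v_i+c,
$$
where $c=x_4^2+y_4^2+z^2-\bar x_4^2-\bar y_4^2-\alpha^2$. Since $u_i^2+v_i^2$ is constant,
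$$
\sum u_iv_i^2=-\kappa,\qquad \sum u_i^2v_i=-\mu. \tag{6}
$$
The inner products of $(e_{14},e_{24},e_{34})$ with $v$, $u$ and $\mathbf 1$ are thus
$$
2\sqrt b\,\bar y_4-\tfrac43b\mu,\qquad 2(\sqrt a\,\bar x_4-mx_4)+\tfrac43b\kappa,\qquad 3c-\tfrac23b .
$$
They vanish exactly when $\bar y_4=y_*$ and (5) holds.

Conversely, the same computations show that each listed state satisfies (4). Then $L=-ww^\top$, and the right side of (1) vanishes. ∎

For a base that is not equilateral, Lemmas 2 and 3 already show that all incorrect equilibria are strict saddles, for every $\alpha$, unless $\bar p_4$ lies on one of two lines. The next lemma is needed only when hinges exist.

**Lemma 4.** *Consider a hinge, and let $\beta$ be the number associated with its principal frame. The hinge is a strict saddle if $z^2>\alpha^2-\beta$. It is a local minimum of $V$ if $a>b$ and $z^2<\alpha^2-\beta$.*

*Proof.* Every $f\in\mathbb R^3$ orthogonal to $\mathbf 1$ satisfies
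$$
\sum f_i^4=\tfrac12\|f\|^4,\qquad \sum_{i<j\le3}(f_i-f_j)^4=\tfrac92\|f\|^4. \tag{7}
$$
Put $A=\sum u_i\xi_i$, $B=\sum v_i\xi_i$, $H=\sum v_i\eta_i$ and $\rho=(\rho_{14},\rho_{24},\rho_{34})$.

The first three terms of (2) add up to $-4b(B^2+H^2)$. Apply the second identity in (7) to $u+\varepsilon v$ and compare powers of $\varepsilon$. This gives
$$
2\sum_{i<j\le3}\rho_{ij}^2=9m^2A^2+3m^2B^2 .
$$
Next, $\rho_{i4}=(mu_i-x_4)(\xi_i-\xi_4)-y_4(\eta_i-\eta_4)+z\zeta$. So (6) yields
$$
v^\top\rho=-m\mu A-gB-y_4H,\qquad\text{where } g=x_4+m\kappa .
$$
Eliminating $H$, we obtain
$$
Q=9m^2A^2+3(a-b)B^2+2\|\rho\|^2-\frac{4b}{y_4^2}\,\bigl(m\mu A+gB+v^\top\rho\bigr)^2. \tag{8}
$$
The five linear forms $A,B,\rho_{14},\rho_{24},\rho_{34}$ are independent, because $y_4\ne0$.

Let $\sigma=\bar x_4-x_*$. The first equation of (5) becomes
$$
mg=\sqrt a\,\sigma-(a-b)\kappa .
$$
If $\beta=\infty$, then either $a<b$, or $a=b$ and $g\neq0$. In both cases $A=0$, $B=1$, $\rho=0$ gives $Q<0$.

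Now let $\beta<\infty$, and set
$$
Y=4b\Bigl(\frac{\mu^2}9+\frac{g^2}{3(a-b)}+\frac12\Bigr).
$$
If $a=b$, then $g=\sigma=0$, and terms with denominator $a-b$ are omitted. The Cauchy–Schwarz inequality and its equality case show that (8) takes a negative value if $y_4^2<Y$. They also show that (8) is positive definite in the five forms if $a>b$ and $y_4^2>Y$.

We compare $y_4^2$ with $Y$. Substituting $x_4=g-m\kappa$, the value of $mg$, and $\bar x_4=\sigma-2\sqrt a\,\kappa$ gives
$$
x_4^2+\frac{4bg^2}{3(a-b)}
=\frac{(mg)^2}{a-b}-2\kappa\,mg+m^2\kappa^2
=\bar x_4^2+\frac{b\sigma^2}{a-b}-\frac83b\kappa^2 .
$$
By (6), the vector $(u_i^2)$ has coordinates $1/\sqrt3,\kappa,-\mu$ in the basis $\mathbf 1/\sqrt3,u,v$. So (7) gives $\kappa^2+\mu^2=\frac16$. Using (5) and $\bar y_4^2=y_*^2=\frac49b\mu^2$, we find
$$
y_4^2-Y=\alpha^2-z^2-\frac{16b}9+\frac83b\kappa^2-\frac{b\sigma^2}{a-b}=\alpha^2-z^2-\beta. \tag{9}
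$$
This proves the first assertion.

Under the hypotheses of the second assertion, the Hessian is positive semidefinite of rank five. Planar rigid motions and the revolution about the line generate a four-dimensional manifold $M$ of equilibria through the hinge, on which $V$ is constant. Its tangent space lies in the kernel of the Hessian, so it equals that kernel. The Hessian is therefore positive definite normal to $M$, at the hinge and at nearby points of $M$. Taylor's formula along the normals shows that the hinge is a local minimum. ∎

**Theorem 1.** *Suppose that $\bar p_1,\bar p_2,\bar p_3$ are not collinear and $0<\alpha<\alpha_*$. Then every incorrect equilibrium of (1) is a strict saddle, and hence unstable.*

*Proof.* Every principal frame has $\alpha^2-\beta<0\le z^2$. Apply Lemmas 2 and 4. ∎

**Theorem 2.** *Suppose that $\bar p_1,\bar p_2,\bar p_3$ are not collinear and $0<\alpha<\alpha_*$. Then the agents achieve the formation for almost every $q(0)\in\mathbb R^9$. Moreover, for each fixed $z(0)\neq0$, they achieve it for almost all initial positions $p(0)\in\mathbb R^8$.*

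*Proof.* By Lemma 1(a), (b) and Theorem 1, almost every solution converges to a point with $V=0$. At that point we may assume, after an isometry, that $p_i=\bar p_i$ for $i\le3$. Then
$$
0=e_{i4}-e_{14}=2(\bar p_i-\bar p_1)^\top(\bar p_4-p_4)\qquad(i=2,3).
$$
Since the base is not collinear, $p_4=\bar p_4$. This proves the first claim.

Let $N$ be the null set of initial states from which the formation is not achieved, and fix $z_0\neq0$. Let $\Phi(t,p)$ be the state at time $t>0$ of the solution starting from $(p,z_0)$. The map $\Phi$ is a local diffeomorphism wherever $\dot z(0)\neq0$, that is, wherever $L_{44}(p,z_0)\neq0$. This condition excludes only the zeros of a nonzero polynomial in $p$. Hence $\Phi^{-1}(N)$ is null. But $\Phi^{-1}(N)=(0,\infty)\times\{p:(p,z_0)\in N\}$, so the second factor is null. ∎

### C. Sharpness of the hypotheses

**Theorem 3.**

*(i) If $\bar p_1,\bar p_2,\bar p_3$ are not collinear and $\alpha=\alpha_*<\infty$, then all incorrect equilibria are unstable and the conclusions of Theorem 2 hold.*

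*(ii) If these points form a proper triangle that is not equilateral, and $\alpha>\alpha_*$, then (1) has a stable incorrect equilibrium. The formation is not achieved from a nonempty open set of initial states.*

*(iii) If these points are collinear, then for every $\alpha>0$ the formation is not achieved from a nonempty open set of initial states.*

*Proof.* (i) By Lemmas 2 and 4, an incorrect equilibrium that is not a strict saddle is a hinge with $z=0$. Such a hinge is a limit of hinges with $z\neq0$ and the same value of $V$. These are strict saddles, so the hinge is not a local minimum. By Lemma 1(c) it is unstable.

For the proof of Theorem 2 to apply, it suffices to show that no solution with $z(0)\ne0$ converges to a hinge with $z=0$. Consider a solution that converges to a hinge. For large $t$, write $\mathsf e_4=f+n$, with $f$ in the span of $\mathbf 1,x,y$ and $n$ orthogonal to that span.

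The coefficients of $f$ stay bounded, so (1) gives $\|Lf\|=O(\|\dot q\|)$. The orthogonal complement of the span tends to the line through $w$, so eventually $n^\top Ln\le0$. Thus, for some constant $C$,
$$
-\frac{d}{dt}\log|z|=L_{44}=(f+2n)^\top Lf+n^\top Ln\le C\|\dot q\| .
$$
The solution has finite length by Lemma 1(a), so $z$ does not tend to zero.

(ii) Take the principal frame with $a>b$, for which $\beta=\alpha_*^2$. Put $z=0$ and solve (5). The computation (9) gives $y_4^2=Y+\alpha^2-\beta>0$, so Lemma 3 provides a hinge. By Lemma 4 it is a local minimum, and by Lemma 1(c) it is stable. Solutions starting close to it keep agents 1, 2, 3 nearly collinear forever, so they do not achieve the formation.

(iii) Start from $p=\bar p$, $z=\alpha$, and revolve $(p_4,z)$ about the line through $\bar p_1,\bar p_2,\bar p_3$ until $z=0$. The resulting state has $V=0$, so it is stable by Lemma 1(c). However, it has $\|p_1-p_4\|^2=d_{14}^2+\alpha^2$. ∎

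The open sets in (ii) and (iii) are neighborhoods of states with $z=0$. They therefore contain initial states with small $z(0)\neq0$, which [1] allows. We do not assert failure for the particular initialization $z(0)=\alpha$.

## IV. Examples

The target simulated in [1] has base $(0,0),(4,0),(3,4)$ and $\alpha=1$. In the principal frame with $a>b$ we have $b=(29-\sqrt{73})/3>6$. Hence $\alpha_*^2>8$, and Theorem 2 covers this example.

For a counterexample, take
$$
\bar p_1=(-6,-3),\quad \bar p_2=(6,-3),\quad \bar p_3=(0,6),\quad \bar p_4=(0,2),\qquad \alpha=10 .
$$
No three of these points are collinear. Here $a=72$, $b=54$, $x_*=0$ and $y_*=2$, so $\alpha_*^2=96<\alpha^2$.

The failure can be checked without Lemma 3 or the general formula (8). The squared distances are
$$
d_{12}^2=144,\qquad d_{13}^2=d_{23}^2=117,\qquad d_{14}^2=d_{24}^2=61,\qquad d_{34}^2=16 .
$$
Consider the state
$$
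p_1=(-\sqrt{45},0),\quad p_2=(\sqrt{45},0),\quad p_3=(0,0),\quad p_4=(0,\sqrt{116}),\quad z=0 .
$$
Its errors are $e_{12}=36$, $e_{13}=e_{23}=-72$ and $e_{i4}=0$. So $L=-ww^\top$ with $w=(6,6,-12,0)$, and the state is an incorrect equilibrium.

Put $A'=\xi_2-\xi_1$, $B'=\xi_1+\xi_2-2\xi_3$ and $H'=\eta_1+\eta_2-2\eta_3$. Then (2) gives
$$
Q=405A'^2+9B'^2+2\|\rho\|^2-36H'^2,\qquad
\sqrt{116}\,H'=\sqrt{45}\,A'-\rho_{14}-\rho_{24}+2\rho_{34}.
$$
By Cauchy–Schwarz, $116H'^2\le\frac{28}9\bigl(405A'^2+2\|\rho\|^2\bigr)$. Therefore
$$
Q\ge9B'^2+\tfrac1{29}\bigl(405A'^2+2\|\rho\|^2\bigr).
$$
The Hessian is thus positive semidefinite of rank five. As in the last paragraph of the proof of Lemma 4, the state is a local minimum, and so it is stable.

This example also locates the error in [1]. For the unlocked potential, the same configuration is a strict saddle: moving the agents vertically along $w$ has second derivative $w^\top Lw<0$. Lemma 2 of [1] assumes that such a perturbation is congruent to a small perturbation of the locked state. But the perturbation makes the plane through agents 1, 2, 3 vertical. Laying that plane flat again swings agent 4 through a quarter turn.

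## V. Conclusion

A rank argument shows that the only incorrect equilibria of the locked $\mathcal K_4$ formation that can fail to be strict saddles are hinges. Hinges do not exist for generic targets, and one Hessian formula describes them when they do. This proves almost global convergence for every target with a noncollinear base, provided that $\alpha\le\alpha_*$. The condition is necessary for bases that are not equilateral, and we have not settled whether it is necessary for equilateral ones. A designer can always meet it by choosing $\alpha$ no larger than $4/5$ of the shortest altitude of the base.
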